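\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tca}{\hat\tau_{\mathrm{ca}}}
\newcommand{\kmp}{\kappa^{\mathrm{mp}}}

\begin{document}
\title{\bf The efficiency bound for covariate adjustment in independently randomized $2^K$ factorial designs with $K$ proportional to the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $K$ two-level factors are assigned to $N$ units by independent fair coins, each factor can serve as a covariate for the others. We determine how much this adjustment can gain when $K/N$ has a positive limit. The potential outcomes are fixed, have bounded fourth moments and non-vanishing residual variance, and may contain arbitrary interactions and heterogeneity. For all but countably many limits of $K/N$, the smallest average variance of unbiased main effect estimators, in the worst case over populations with a given residual variance and a given limiting distribution of effects, is Tanaka's formula from multiuser detection. The lower bound assumes that this distribution has a third moment. An exactly unbiased estimator comes arbitrarily close to the bound and is asymptotically normal for all but a vanishing fraction of the factors. It takes exponential time in general, and polynomial time suffices when all effects are $O(K^{-1/2})$ and a scalar equation has one root. The main tool shows that, for least squares over coefficient errors of order $K^{-1/2}$, arbitrary interactions act like independent normal errors.
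\end{abstract}

\textbf{Keywords:} Concurrent experiments; Potential outcome; Replica formula; Universality

\section{Introduction}

Randomization-based inference for $2^K$ factorial designs treats the potential outcomes as fixed and needs no outcome model (Dasgupta et al., 2015). For fixed $K$, Lu (2016) extended Lin (2013) by proving that covariate adjustment does not hurt asymptotic precision and by computing the gain. Zhao and Ding (2023) studied more parsimonious regressions, Shi and Ding (2026) let the number of observed treatment combinations diverge, and Chen (2026) treated fractional designs. In random balance designs (Satterthwaite, 1959), conjoint surveys (Hainmueller et al., 2014) and overlapping online experiments (Tang et al., 2010), the factors are randomized independently and most combinations may never be observed. The noise in the estimate of one effect then comes partly from the other factors, which makes them natural covariates. It is natural to ask how much of that noise can be removed.

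If $K$ is proportional to the number of units $N$, the slopes on the other factors cannot in general be estimated consistently. Model-free theory for many covariates covers least squares and its debiased versions (Lei and Ding, 2021; Lu et al., 2025) and sparse slopes (Bloniarz et al., 2016). Wager et al.\ (2016) related the variance of an adjusted estimator to its prediction error, and evaluated it for ridge regression with proportionally many covariates in a normal linear model. These results do not identify the best adjustment. In this paper we identify it, for independent fair-coin assignment, bounded fourth moments and non-vanishing residual variance. Theorem \ref{thm:upper} gives an exactly unbiased estimator, with asymptotically exact intervals for all but $o(K)$ of the main effects. Theorem \ref{thm:lower} gives a lower bound on the worst-case average variance of all unbiased estimators, provided that the limiting distribution of the scaled effects has a third moment. As a tuning constant grows, the two bounds meet for all but countably many limits of $K/N$. The common value depends on the whole distribution of the effects, and can jump as $K/N$ increases. Our estimator needs exponential time in general; we give a polynomial-time version for effects of order $K^{-1/2}$.

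The formula in the bound is due to Tanaka (2002) and Guo and Verd\'u (2005). It was proved for correctly specified Bayesian linear models by Reeves and Pfister (2019) and Barbier et al.\ (2019). Our contribution is that it can be attained without such a model, when each residual is an arbitrary function of the regressors. This rests on Theorem \ref{thm:univ}, which compares least squares criteria, with arbitrary priors or penalties on a small cube of coefficients, to those of the normal linear model. Its closest predecessors assume independent errors (Korada and Montanari, 2011; Han and Shen, 2023), a single-index response with a normal design and a convex penalty (Thrampoulidis et al., 2015), or a response that depends on boundedly many linear forms (Montanari and Saeed, 2022). We borrow the polynomial approximation of Gibbs averages from the last paper, and remove the restriction on the response by a greedy argument in the style of Frieze and Kannan (1999). Unbiasedness through out-of-sample prediction is an established idea (Aronow and Middleton, 2013; Wager et al., 2016).

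Section \ref{sec:design} describes the design and Section \ref{sec:adj} the estimator. Section \ref{sec:asym} contains the results and proofs, and Section \ref{sec:end} discusses their limits.

\section{Randomization Inference for Designs with Many Factors}\label{sec:design}

\subsection{Independently randomized $2^K$ designs}

Unit $i=1,\ldots,N$ has a fixed potential outcome $Y_i(z)$ for each $z\in\{-1,1\}^K$. The assignments $Z_1,\ldots,Z_N$ are independent and uniform on $\{-1,1\}^K$, and we observe $Y_i^{\rm obs}=Y_i(Z_i)$. The main effect of factor $k$ is
\[
\tau(k)=\frac1{2^{K-1}N}\sum_{i=1}^N\sum_z z_kY_i(z)=2\beta_k,
\qquad \beta_k=\frac1N\sum_{i=1}^N\beta_{ik},\qquad \beta_{ik}=E(Z_{ik}Y_i^{\rm obs}).
\]
An estimator, possibly using auxiliary randomness, is \emph{unbiased} if its expectation is $\tau(k)$ for all potential outcomes.

\subsection{Randomization-based residuals}

Let $X_i\in\mathbb R^p$ be fixed pre-treatment covariates, including a constant and standardized so that $N^{-1}\sum_iX_iX_i'=I_p$. With $\beta=(\beta_1,\ldots,\beta_K)'$, define
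\[
\zeta=\frac1N\sum_iX_iE(Y_i^{\rm obs}),\qquad R_i=Y_i^{\rm obs}-X_i'\zeta-Z_i'\beta,\qquad \sigma_N^2=\frac1N\sum_iE(R_i^2).
\]
These definitions imply
\begin{equation}\label{eq:orth}
\sum_iE(R_iZ_i)=0,\qquad \|\zeta\|^2+\|\beta\|^2+\sigma_N^2=\frac1N\sum_iE\{(Y_i^{\rm obs})^2\}.
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\begin{example}
Let $Y_i(z)=1(w_i'z+z'A_iz>c_i)$, with arbitrary vectors $w_i$, matrices $A_i$ and thresholds $c_i$. There may be interactions of every order, and they may differ between units. The residual $R_i$ is a deterministic function of $Z_i$.
\end{example}

\section{Covariate Adjustment in Designs with Many Factors}\label{sec:adj}

The estimator uses an integer $V\ge3$ and the moment bound $L$ of Assumption \ref{as:mom} below.

\begin{enumerate}
\item Let $\tilde Y_i=Y_i^{\rm obs}+\xi_i/N$, with independent standard normal $\xi_i$. Split the units at random into $V$ folds, and split the factors deterministically into $\lceil K^{1/2}\rceil$ blocks, both as evenly as possible. For a block $g$, let $Z_i^{(g)},\beta^{(g)}\in\mathbb R^d$ be $Z_i,\beta$ with the factors in $g$ deleted.

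\item For each block $g$ and fold $v$, the $n$ units outside folds $v$ and $v+1$ (modulo $V$) are the training units. Let $\hat\zeta_v$ be the training average of $X_i\tilde Y_i$, projected on the ball of radius $L^{1/4}$, and let $y_i=\tilde Y_i-X_i'\hat\zeta_v$. Stack the training values of $Z_i^{(g)}$ and $y_i$ into an $n\times d$ matrix $W$ and a vector $y$. From $(W,y)$, generate a list of candidates for $\beta^{(g)}$ and project them on the ball of radius $L^{1/4}$. Let $\tilde\beta_{gv}$ be the candidate with the smallest squared prediction error for $y_i$ on fold $v+1$.

\item For $i$ in fold $v$, let $e_{ig}=\tilde Y_i-X_i'\hat\zeta_v-Z_i^{(g)\prime}\tilde\beta_{gv}$. For $k\in g$, define
\begin{equation}\label{eq:est}
\tca(k)=\frac2N\sum_{i=1}^NZ_{ik}e_{ig},\qquad \hat\kappa_g=\frac1N\sum_{i=1}^Ne_{ig}^2.
\end{equation}
\end{enumerate}

The list $\{0\}$ adjusts for the pre-treatment covariates only. We study two other lists.

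The \emph{sampling list} consists of $\lfloor\exp(N/V^5)\rfloor$ independent runs of the following procedure. Draw $(\Pi_0,\sigma_0,m,B)$ from a fixed distribution that charges every quadruple in which $\Pi_0$ is a finitely supported law with rational atoms and weights, $\sigma_0>0$ is rational, and $m,B\ge2$ are integers. Draw $a\in\mathbb Z^d$ with independent entries, equal to $0$ with probability $1-B^{-2}$ and to $j\ne0$ with probability $3/(\pi Bj)^2$. Draw $x^1,\ldots,x^m$ independently from the working posterior, which is proportional to
\begin{equation}\label{eq:post}
\exp\{-\|y-d^{-1/2}W(a+x)\|^2/(2\sigma_0^2)\}\,\Pi_0^{\otimes d}(dx).
\end{equation}
Output $d^{-1/2}(a+\bar x)$, where $\bar x$ is the average of the $m$ draws. The vector $a$ is a guess at the few large effects.

The \emph{message passing list} uses the iteration of Donoho et al.\ (2009). Starting from $x^0=0$ and $v^0=y$, compute for $t=0,\ldots,t_0-1$
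\begin{equation}\label{eq:amp}
u^t=\clip_D(x^t+d^{1/2}n^{-1}W'v^t),\quad x^{t+1}=\eta_t(u^t),\quad v^{t+1}=y-d^{-1/2}Wx^{t+1}+c_tv^t,
\end{equation}
and output $d^{-1/2}x^{t_0}$. Here $D$ and $t_0$ are positive integers, $\clip_D$ is the projection on $[-D,D]^d$, the $c_t$ are rational, and the $\eta_t$ are rational polynomials applied entry-wise. The list contains $0$ and the outputs of all iterations whose parameters can be written out in $\log_2N$ bits, in a fixed encoding. It takes polynomially many arithmetic operations.

\section{Finite-Population Asymptotic Analysis}\label{sec:asym}

\subsection{Notations and Assumptions}

All quantities belong to a sequence of populations indexed by $N$, with $p$ and $V$ fixed.

\begin{assumption}\label{as:dim}
$K/N\to\gamma\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:mom}
For all large $N$, $N^{-1}\sum_iE\{(Y_i^{\rm obs})^4\}\le L$ and $N^{-1}\sum_i\|X_i\|^4\le L$.
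\end{assumption}

\begin{assumption}\label{as:lim}
$\sigma_N^2\to\sigma^2>0$, and the empirical distribution of $K^{1/2}\beta_1,\ldots,K^{1/2}\beta_K$ converges weakly to a law $\Pi$.
\end{assumption}

By \eqref{eq:orth}, $\|\zeta\|$ and $\|\beta\|$ are at most $L^{1/4}$. Hence $\Pi$ has a second moment, and $N^{-1}\sum_iE(R_i^4)$ is bounded in terms of $L$. Apart from $\sigma>0$, Assumption \ref{as:lim} holds along a subsequence whenever Assumption \ref{as:mom} does. It allows some effects to be of order one.

For independent $b\sim\Pi$ and $G\sim N(0,1)$, let $I(s)$ be the mutual information between $b$ and $b+s^{1/2}G$, and let $\mmse(s)=E\{\Var(b\mid b+s^{1/2}G)\}$. Define
\[
\Phi(\kappa)=\gamma I(\gamma\kappa)+\frac12\left(\log\frac\kappa{\sigma^2}+\frac{\sigma^2}\kappa-1\right)\qquad(\kappa>0).
\]
Since $dI/ds=-\mmse(s)/(2s^2)$ (Guo et al., 2005), the stationary points of $\Phi$ are the roots of
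\begin{equation}\label{eq:fix}
\kappa=\sigma^2+\mmse(\gamma\kappa).
\end{equation}
Let $\kappa^-(\gamma)$ and $\kappa^+(\gamma)$ be the smallest and largest global minimizers of $\Phi$, and let $\kmp(\gamma)$ be the largest root of \eqref{eq:fix}. All three lie in $[\sigma^2,\sigma^2+\Var(b)]$.

The function $\Phi$ is jointly continuous in $(\kappa,\gamma,\sigma,\Pi)$, with the quadratic Wasserstein distance $\mathcal W_2$ on $\Pi$ (Polyanskiy and Wu, 2016). Therefore $\kappa^+$ is upper semicontinuous in $(\gamma,\sigma,\Pi)$. By \eqref{eq:fix}, $\kmp$ is upper semicontinuous in $\gamma$. In terms of $s=\gamma\kappa$, the function $\Phi/\gamma$ equals $I(s)+\sigma^2/(2s)+(\log s)/(2\gamma)$ up to a constant, so its minimizers are nondecreasing in $\gamma$. The open intervals $(\gamma\kappa^-,\gamma\kappa^+)$ are thus disjoint, and $\kappa^-=\kappa^+$ for all but countably many $\gamma$.

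An \emph{admissible array} consists of independent pairs $(W_i,r_i)$, $i=1,\ldots,n$, such that $W_i$ is uniform on $\{-1,1\}^d$, $d/n$ has a finite positive limit, and
\[
\frac1n\sum_iE(r_i^4)=O(1),\qquad\frac1n\sum_iE(r_i^2)\to\sigma^2,\qquad\Big\|\frac1n\sum_iE(r_iW_i)\Big\|\to0.
\]
The dependence of $r_i$ on $W_i$ is otherwise unrestricted. In its \emph{normal counterpart}, $W_i\sim N(0,I_d)$ and $r_i\sim N(0,\sigma^2)$ are all independent. For both arrays and a suitable constant $C$,
\begin{equation}\label{eq:norm}
\|W\|+\|r\|\le Cn^{1/2}
\end{equation}
with probability tending to one, by the standard bound for matrices with independent sub-Gaussian entries. Let $\Theta_B=\{\theta\in\mathbb R^d:\|\theta\|_\infty\le Bd^{-1/2}\}$, and regard $T\in\Theta_B^m$ as a $d\times m$ matrix.

The quantities $E(R_i^2)$, $E\{R_i^21(|R_i|>V)\}$, $E(R_iZ_i)$ and $X_iE(Y_i^{\rm obs})$ have bounded mean squared norm over $i$; for the third, use Bessel's inequality. With probability tending to one, their averages over each fold are therefore within $N^{-1/4}$ of their population averages. When proving convergence in probability, we condition on folds with this property. Then $\hat\zeta_v-\zeta=o_P(1)$, and the training pairs $(W_i,r_i)=(Z_i^{(g)},R_i)$ form an admissible array with
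\[
d/n\to\gamma_V=\gamma V/(V-2).
\]
If also $\sum_{k\in g}\beta_k^2\to0$, then
\begin{equation}\label{eq:decomp}
y_i=Z_i^{(g)\prime}\beta^{(g)}+R_i+\nu_i,\qquad N^{-1}\sum_{i=1}^N\nu_i^2=o_P(1),
\end{equation}
where $\nu_i=\sum_{k\in g}Z_{ik}\beta_k+X_i'(\zeta-\hat\zeta_v)+\xi_i/N$.

\subsection{Useful Lemmas}

The first lemma collects what we need from the theory of correctly specified linear models.

\begin{lemma}\label{lem:known}
Let $y=d^{-1/2}Wb+\sigma\varepsilon$, where $W$ is $n\times d$, $d/n\to\gamma$, $\varepsilon\sim N(0,I_n)$, and $W,b,\varepsilon$ are independent.
\begin{enumerate}
\item[(a)] If $W$ has independent uniform signs, and $b\sim\Pi^{\otimes d}$ for a non-degenerate $\Pi$ with a third moment, then the conditional mutual information satisfies $n^{-1}I(b;y\mid W)\to\min\Phi$.
\item[(b)] If $W$ is standard normal, and $b\sim\Pi^{\otimes d}$ for a non-degenerate $\Pi$ with bounded support, then $\limsup d^{-1}E\|b-E(b\mid W,y)\|^2\le\kappa^+-\sigma^2$.
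\item[(c)] If $W$ is standard normal, and $b$ is deterministic with bounded entries and limiting empirical law $\Pi$, then for each $\epsilon>0$ some fixed iteration \eqref{eq:amp} has $d^{-1}\|x^{t_0}-b\|^2\le\kmp-\sigma^2+\epsilon$ with probability tending to one.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the mutual information formula of Barbier et al.\ (2019) for the linear channel.

For (b), let $\rho=\int b^2d\Pi$. The overlap theorem of the same paper states that, for $\gamma$ outside a countable set, a posterior draw $x$ satisfies $d^{-1}|x'b|\to q=\rho-(\kappa^+-\sigma^2)$ in probability. Take a non-exceptional $\gamma_1>\gamma$, and draw $x^1,\ldots,x^m$ from the posterior given the first $\lceil d/\gamma_1\rceil$ rows. Two distinct draws have the same joint law as $(x^1,b)$. With $s_j=\mathrm{sign}(b'x^j)$, it follows that
\[
d^{-1}\Big\|m^{-1}\sum_js_jx^j-b\Big\|^2\le\rho/m+q-2q+\rho+o_P(1)=\kappa^+(\gamma_1)-\sigma^2+\rho/m+o_P(1).
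\]
The remaining rows select the best of the $2^m$ sign patterns up to $o_P(1)$. The errors are bounded, and the posterior mean has the smallest mean squared error. Let $m\to\infty$ and $\gamma_1\downarrow\gamma$.

For (c), consider \eqref{eq:amp} with smooth functions $\eta_t$ that are constant on each side of $[-D,D]$, and with $c_t$ equal to $d/n$ times the average derivative of $\eta_t$ over the entries of $u^t$. Theorem 1 of Bayati and Montanari (2011) shows that the $c_t$ converge and that $d^{-1}\|x^t-b\|^2\to\kappa_t-\sigma^2$, where
\[
\kappa_0=\sigma^2+\rho,\qquad\kappa_{t+1}=\sigma^2+E[\eta_t\{b+(\gamma\kappa_t)^{1/2}G\}-b]^2.
\]
With scalar posterior means as the $\eta_t$, this recursion decreases to $\kmp$. Those posterior means are bounded, continuous and monotone, so the smooth functions above approximate them uniformly. Finally, replace $\eta_t$ on $[-D,D]$ by a nearby rational polynomial, and $c_t$ by a rational near its limit. On \eqref{eq:norm}, this changes $d^{-1/2}x^{t_0}$ by an arbitrarily small amount.
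\end{proof}

The second lemma shows that arbitrary residuals are visible in only a few common directions of the design.

\begin{lemma}\label{lem:reg}
For an admissible array there are deterministic orthogonal projections $P$ of rank $o(n^{1/2})$ with the following property. Let $\tilde W_i=PW_i+(I_d-P)G_i$, with $G_i\sim N(0,I_d)$ independent of everything else. For all fixed $m$ and $B$, and every bounded continuous $\psi$,
\[
\sup_{T\in\Theta_B^m}\frac1n\sum_{i=1}^n\big|E\psi(T'W_i,r_i)-E\psi(T'\tilde W_i,r_i)\big|\to0.
\]
\end{lemma}

\begin{proof}
Let $\iota^2=-1$ and let $\varphi$ be the standard normal density. Define
\[
f_{P,t}(w)=e^{\iota t'w}-e^{\iota t'Pw-\|t-Pt\|^2/2},\qquad
D(P,t)=\frac1n\sum_i\int\big|E\{e^{\iota sr_i}f_{P,t}(W_i)\}\big|^2\varphi(s)\,ds.
\]
Fix an integer $A$ and start from $P_1=0$. If some $t_j\in\Theta_A$ has $D(P_j,t_j)>1/A$, let $P_{j+1}$ project on the span of $t_1,\ldots,t_j$. Otherwise stop. We claim that, for large $n$, fewer than $2A$ vectors are chosen.

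Suppose that $t_1,\ldots,t_{2A}$ are chosen. Write $f_j=f_{P_j,t_j}$ and $h_j=\|t_j-P_jt_j\|$. Then $1/A<E|f_j(W_1)|^2\le2h_j^2+h_j^4/2$, so $h_j$ is bounded below in terms of $A$. By induction, the Gram--Schmidt basis of the $t_j$, and hence each $P_jt_j$, has entries of order $d^{-1/2}$. For any $t$ with entries of that order,
\[
Ee^{\iota t'W_1}=\prod_k\cos t_k=e^{-\|t\|^2/2}+O(d^{-1}).
\]
The Gram matrix of $f_1(W_1),\ldots,f_{2A}(W_1)$ is therefore within $O(d^{-1})$ of that of $f_1(G_1),\ldots,f_{2A}(G_1)$. The latter variables are martingale differences, because $f_j(G_1)=e^{\iota t_j'G_1}-E(e^{\iota t_j'G_1}\mid P_jG_1)$, and their second moments are at most one. Hence the former Gram matrix has norm at most $1+o(1)$. Bessel's inequality, applied for each $i$ and $s$, gives $2<\sum_jD(P_j,t_j)\le1+o(1)$. This proves the claim.

Letting $A$ grow slowly with $n$, we obtain $P$ of rank $o(n^{1/2})$ with $\sup_{t\in\Theta_B}D(P,t)\to0$ for every fixed $B$. By the Cauchy--Schwarz inequality, the lemma holds when $\psi$ is the Fourier transform of a bounded function with compact support. Any bounded continuous $\psi$ is a locally uniform limit of uniformly bounded functions of this kind: multiply by a cutoff and convolve with a Fej\'er kernel. This suffices, because $E\|T'W_i\|^2$, $E\|T'\tilde W_i\|^2$ and $n^{-1}\sum_iE(r_i^2)$ are bounded.
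\end{proof}

The third lemma reduces inference to prediction. It needs neither consistency nor stability of the fitted slopes.

\begin{lemma}\label{lem:clt}
For any list, $\tca(k)$ is unbiased for every $k$. Under Assumptions \ref{as:dim}--\ref{as:lim}, $\max_kN\Var\{\tca(k)\}=O(1)$, and there is a set $\mathcal K$ containing all but $O(K^{3/4}\log K)$ factors with the following property. Along any sequence $k\in\mathcal K$, with $g$ the block of $k$, we have $\sum_{l\in g}\beta_l^2\to0$,
\begin{equation}\label{eq:clt}
\frac{N^{1/2}\{\tca(k)-\tau(k)\}}{2\hat\kappa_g^{1/2}}\stackrel{\mathbb D}{\longrightarrow}N(0,1),
\end{equation}
and
\begin{equation}\label{eq:var}
\frac N4\Var\{\tca(k)\}=E(\hat\kappa_g)+o(1)=\sigma^2+\frac1V\sum_{v=1}^VE\|\tilde\beta_{gv}-\beta^{(g)}\|^2+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the folds, on the data outside the fold of unit $i$, and on the randomness used to generate the lists. For $k\in g$, the fitted value of unit $i$ is then bounded and independent of $Z_{ik}$. Thus $Z_{ik}e_{ig}$ has conditional mean $\beta_{ik}$, which proves unbiasedness. The bound on the fitted coefficients also gives $N^{-1}\sum_iE(e_{ig}^4)=O(1)$.

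Let $m_{ik}=E(Z_{ik}\mid\tilde Y_i,Z_i^{(g)})$ and $\omega_k=N^{-1}\sum_iE(m_{ik}^2)$. Pinsker's inequality, the independence of the entries of $Z_i$, and the capacity bound for the normal channel give
\[
\frac12\sum_{k\in g}E(m_{ik}^2)\le\sum_{k\in g}I(Z_{ik};\tilde Y_i,Z_i^{(g)})\le I(Z_i;\tilde Y_i)\le\frac12\log\big[1+N^2E\{(Y_i^{\rm obs})^2\}\big].
\]
Averaging over units and summing over blocks, $\sum_k\omega_k=O(K^{1/2}\log K)$. Let $\mathcal K$ contain the factors with $\omega_k\le K^{-1/4}$ whose block has $\sum_{l\in g}\beta_l^2\le K^{-1/4}$. Its complement has the stated size.

Write $N^{1/2}\{\tca(k)-\tau(k)\}/2=A_k+B_k$, where
\[
A_k=N^{-1/2}\sum_i(Z_{ik}-m_{ik})e_{ig},\qquad B_k=N^{-1/2}\sum_i(m_{ik}e_{ig}-\beta_{ik}).
\]
Put $\Delta_k=N^{-1}\sum_im_{ik}^2e_{ig}^2$. Since $|m_{ik}|\le1$, we have $E(\Delta_k)=O(\omega_k^{1/2})$. Under the conditioning of the first paragraph, $e_{ig}$ is a function of $(\tilde Y_i,Z_i^{(g)})$, so the terms of $B_k$ in one fold are independent and centered. Hence $E(B_k^2)\le VE(\Delta_k)$.

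Now condition instead on the folds, on the randomness of the lists, and on all the $(\tilde Y_i,Z_i^{(g)})$. This fixes $B_k$ and every $e_{ig}$, and leaves $Z_{1k},\ldots,Z_{Nk}$ independent with means $m_{ik}$. So $A_k$ is a centered sum of independent terms, with variance $\hat\kappa_g-\Delta_k$ and with third absolute moments summing to $O_P(N^{-1/2})$. In particular,
\[
N\Var\{\tca(k)\}/4=E(\hat\kappa_g)-E(\Delta_k)+E(B_k^2).
\]
This proves the uniform bound and the first equality in \eqref{eq:var}.

Finally, \eqref{eq:orth}, \eqref{eq:decomp} and Chebyshev's inequality within each fold give
\[
\hat\kappa_g=\sigma^2+V^{-1}\sum_v\|\tilde\beta_{gv}-\beta^{(g)}\|^2+o_P(1).
\]
Since $E(\hat\kappa_g^2)$ is bounded, the second equality follows. Since $\hat\kappa_g\ge\sigma^2-o_P(1)$, the conditional Berry--Esseen theorem for $A_k$ gives \eqref{eq:clt}.
\end{proof}

\begin{lemma}\label{lem:val}
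Suppose that Assumptions \ref{as:dim}--\ref{as:lim} hold, that $\sum_{l\in g}\beta_l^2\to0$, and that the list has at most $\exp(N/V^5)$ members $c$. Then, with $C$ depending only on $L$,
\[
\|\tilde\beta_{gv}-\beta^{(g)}\|^2\le\min_c\|c-\beta^{(g)}\|^2+C/V+o_P(1).
\]
\end{lemma}

\begin{proof}
Projection does not increase the distance to $\beta^{(g)}$, so we may assume that each $\theta=\beta^{(g)}-c$ has norm at most $2L^{1/4}$. Condition on the list, put $s_i=Z_i^{(g)\prime}\theta$, and let ``av'' denote the average over fold $v+1$. By \eqref{eq:decomp}, the selected candidate minimizes $\mathrm{av}(s_i^2)+2\,\mathrm{av}\{(R_i+\nu_i)s_i\}$.

Let $R_i^\circ=R_i1(|R_i|\le V)$. The variables $s_i$ and $R_i^\circ s_i/V$ are uniformly sub-Gaussian, and the fold has about $N/V$ units. By the Bernstein and Hoeffding inequalities,
\[
|\mathrm{av}(s_i^2)-\|\theta\|^2|\le C/V^2,\qquad|\mathrm{av}\{R_i^\circ s_i-E(R_i^\circ s_i)\}|\le C/V,
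\]
except with probability $4\exp(-2N/V^5)$. With probability tending to one, these bounds hold for the whole list. Both $\mathrm{av}\{(R_i-R_i^\circ)^2\}$ and its mean are at most $C/V^2+o_P(1)$. Moreover $\mathrm{av}(\nu_i^2)=o_P(1)$, and $\mathrm{av}\,E(R_is_i)=o(1)$ uniformly in $\theta$. By the Cauchy--Schwarz inequality, the criterion is uniformly within $C/V+o_P(1)$ of $\|\theta\|^2$.
\end{proof}

\subsection{Main Results}

We first compare randomized experiments with the normal linear model. Fix $m$, $B$ and a positive semi-definite quadratic form $q$ on $\mathbb R^{m+1}$. For deterministic sequences of non-zero finite measures $\mu$ on $\Theta_B^m$, and of penalties $\mathrm{pen}:\Theta_B^m\to[0,\infty]$ that are somewhere finite, let
\[
H(T)=\frac1n\sum_{i=1}^nq(T'W_i,r_i),\qquad F=\frac1n\log\int e^{-nH(T)}\mu(dT),\qquad M=\inf_{T\in\Theta_B^m}\{H(T)+\mathrm{pen}(T)\}.
\]
When $m=1$ and $q(w,r)=(r-w)^2$, the vector $T$ is the error in the slopes, $F$ is a normalized log marginal likelihood, and $M$ is the value of a penalized least squares problem. No convexity or smoothness is required of $\mu$ or $\mathrm{pen}$.

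\begin{theorem}\label{thm:univ}
For every admissible array there are deterministic sequences $f_n$ and $m_n$ such that $F-f_n$ and $M-m_n$ tend to zero in probability, both for the array and for its normal counterpart.
\end{theorem}

\begin{proof}
We pass from $(W_i,r_i)$ to the rows $(\tilde W_i,r_i)$ of Lemma \ref{lem:reg}, and from those to normal rows.

First, we prove concentration. Write $w=e^{-q}\in(0,1]$. Let $\langle\cdot\rangle$ denote the average over independent draws of $T$ from the law proportional to $e^{-nH}\mu$, and let $\langle\cdot\rangle_i$ be the same average with row $i$ omitted. Adding row $i$ changes $nF$ by $\log\langle w(T'W_i,r_i)\rangle_i$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
0\le-\log\langle w(T'W_i,r_i)\rangle_i\le\langle q(T'W_i,r_i)\rangle_i,\qquad E\langle q(T'W_i,r_i)\rangle_i^2\le C\{1+E(r_i^4)\}.
\end{equation}
This holds for each of the three kinds of rows. The Efron--Stein inequality gives $\Var(F)=O(n^{-1})$ in each case.

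Next, for $s\in[0,1]$, let row $i$ be $(W_i,r_i)$ with probability $s$ and $(\tilde W_i,r_i)$ otherwise, independently over $i$. Then
\[
\frac{d}{ds}E(F)=\frac1n\sum_iE\big\{\log\langle w(T'W_i,r_i)\rangle_i-\log\langle w(T'\tilde W_i,r_i)\rangle_i\big\}.
\]
We show that this tends to zero uniformly in $s$. By \eqref{eq:jensen}, replacing $\log x$ by $\max(\log x,-A)$ changes it by at most $C/A$. The latter function is a uniform limit of polynomials on $[0,1]$, so it suffices to treat a fixed power $x^j$. Because $\langle\cdot\rangle_i$ is independent of row $i$, the $i$th difference is then at most $E\langle\delta_i\rangle_i$ in absolute value, where
\[
\delta_i(T_1,\ldots,T_j)=\Big|E\prod_{l\le j}w(T_l'W_i,r_i)-E\prod_{l\le j}w(T_l'\tilde W_i,r_i)\Big|\le1.
\]
Lemma \ref{lem:reg} gives $\sup n^{-1}\sum_i\delta_i\to0$. To use this we need one average common to all $i$. Let $w_{il}$ be the weight that the actual $i$th row gives to $T_l$. Since $w\le1$,
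\[
\langle\delta_i\rangle=\frac{\langle\delta_i\prod_lw_{il}\rangle_i}{\langle w_{i1}\rangle_i^j}\ge\Big\langle\delta_i\prod_lw_{il}\Big\rangle_i.
\]
Averaging over row $i$ and applying Jensen's inequality, $E\langle\delta_i\rangle\ge\exp[-Cj\{1+E(r_i^2)\}]E\langle\delta_i\rangle_i$. For any $A_1>0$, at most a fraction $C/A_1$ of the rows have $E(r_i^2)>A_1$. Hence
\[
\frac1n\sum_iE\langle\delta_i\rangle_i\le\frac C{A_1}+e^{Cj(1+A_1)}\sup_{T_1,\ldots,T_j}\frac1n\sum_i\delta_i.
\]
Letting $n\to\infty$ and then $A_1\to\infty$ shows that replacing every $W_i$ by $\tilde W_i$ changes $E(F)$ by $o(1)$.

Then, we rotate the rows. Let the columns of $U$ be an orthonormal basis of the range of $P$. After a deterministic orthogonal change of column coordinates, the matrix $(\tilde W,r)$ becomes $(S,G)$, where $S=(WU,r)$ and $G$ is standard normal and independent of $S$. Let $S_*$ be an independent copy of the block corresponding to $S$ in the normal counterpart. Both blocks have $o(n^{1/2})$ columns. By admissibility and Chebyshev's inequality in the Frobenius norm, both $S'S/n$ and $S_*'S_*/n$ are within $o_P(1)$ of $\mathrm{diag}(I,\sigma^2)$. Their polar decompositions give an orthogonal $n\times n$ matrix $O$, depending only on $(S,S_*)$, with $\|OS-S_*\|=o_P(n^{1/2})$. The matrix $OG$ is standard normal and independent of $S_*$, so $(S_*,OG)$ realizes the normal counterpart. Now $H$ depends on the data only through their Gram matrix, and the Gram matrices of $(S,G)$ and $(S_*,OG)$ differ by $o_P(n)$ in operator norm. The two values of $F$ therefore differ by $o_P(1)$. Together with concentration, this proves the assertion about $F$.

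Finally, partition $\Theta_B^m$ into at most $\exp(C_\epsilon n)$ cells of diameter at most $\epsilon$. In each cell where the penalty is somewhere finite, choose a point $T_c$ whose penalty is within $\epsilon$ of its infimum over the cell. Apply the assertion about $F$ to the form $\lambda q$ and the measure with mass $\exp\{-n\lambda\,\mathrm{pen}(T_c)\}$ at each $T_c$. On \eqref{eq:norm} the function $H$ is uniformly Lipschitz, so $|M+F/\lambda|\le C\epsilon+C_\epsilon/\lambda$ for both arrays. Letting $\lambda\to\infty$ and then $\epsilon\to0$ proves the assertion about $M$, with $m_n$ a median of $M$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:dim}--\ref{as:lim} hold. With either list, $\tca(k)$ is unbiased for every $k$, and \eqref{eq:clt} holds uniformly over a set $\mathcal K$ that omits $O(K^{3/4}\log K)$ factors. With $C$ depending only on $L$, the following bounds hold.
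\begin{enumerate}
\item[(a)] For the sampling list,
\[
\limsup_{N\to\infty}\max_{k\in\mathcal K}N\Var\{\tca(k)\}\le4\kappa^+(\gamma_V)+C/V.
\]
\item[(b)] For the message passing list, if $\max_k|\beta_k|=O(K^{-1/2})$, the same holds with $\kmp$ in place of $\kappa^+$.
\end{enumerate}
Both bounds also hold for the average of $N\Var\{\tca(k)\}$ over all $K$ factors.
\end{theorem}

\begin{proof}
Fix a sequence $k\in\mathcal K$, its block $g$, and a fold $v$. Let $b=d^{1/2}\beta^{(g)}$, whose empirical law tends to $\Pi$. Let $\mathcal E$ be $\kappa^+(\gamma_V)-\sigma^2$ in (a) and $\kmp(\gamma_V)-\sigma^2$ in (b). By Lemmas \ref{lem:clt} and \ref{lem:val}, it suffices to show that the best candidate has squared error at most $\mathcal E+o_P(1)$. We may pass to subsequences. Fix $\epsilon>0$.

\emph{Part (a).} First, we remove the large effects. For an integer $B\ge2$, let $a_l^B$ be the integer nearest to $b_l$ if $|b_l|>B$, and zero otherwise. Put $b^B=b-a^B$. The vector $a^B$ has at most $Cd/B^2$ non-zero entries, each of size at least $B$, and $\|a^B\|^2\le Cd$. Since $(\log x)/x$ decreases for $x\ge4$, a run that uses this $B$ draws $a=a^B$ with probability at least $\exp(-CdB^{-2}\log B)$.

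Along a subsequence, the empirical law of $b^B$ has a limit $\Pi_B$ for every $B$. We have $|b_l^B|\le\min(|b_l|,B)$, and only a fraction $C/B^2$ of the entries were changed. So $\Pi_B\to\Pi$ weakly as $B\to\infty$, with second moments no larger than that of $\Pi$, and hence in $\mathcal W_2$.

Choose $B$ so large that $\kappa^+(\gamma_V)-\sigma^2$, computed for $\Pi_B$, is less than $\mathcal E+\epsilon$, and that the probability of drawing $a^B$ is at least $\exp\{-N/(4V^5)\}$. Choose $m$ with $(1+1/m)(\mathcal E+\epsilon)<\mathcal E+2\epsilon$. For small $\delta>0$, choose a non-degenerate rational $\Pi_0$ on $[-B,B]$ and a rational $\sigma_0$ with $\mathcal W_2(\Pi_0,\Pi_B)+|\sigma_0-\sigma|\le\delta$. By upper semicontinuity, $\kappa^+(\gamma_V)-\sigma_0^2$, computed for $(\Pi_0,\sigma_0)$, is at most $\mathcal E+\epsilon$ once $\delta$ is small enough.

Next, we work in the normal model. Let $\mathcal S(c,t)$ be the set of $(x^1,\ldots,x^m)$ with $\|\bar x-c\|\le td^{1/2}$, and put $t^2=\mathcal E+3\epsilon$. Suppose that $W$ is standard normal and that the response is $d^{-1/2}Wc+\sigma_0\varepsilon$, with $c\sim\Pi_0^{\otimes d}$. Then \eqref{eq:post} with $a=0$ is the true posterior, and
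\[
d^{-1}E\|\bar x-c\|^2=(1+1/m)\,d^{-1}E\|c-E(c\mid W,y)\|^2\le\mathcal E+2\epsilon
\]
for large $n$, by Lemma \ref{lem:known}(b). By Markov's inequality, there is $c_0>0$ such that $\mathcal S(c,t)$ has posterior mass at least $c_0$ with probability at least $c_0$. With probability tending to one, some permutation of $c$ is within $2\delta d^{1/2}$ of $b^B$. The model is invariant under permutations of the coordinates. Hence there is a deterministic $c$ with $\|c-b^B\|\le2\delta d^{1/2}$ for which $\mathcal S(c,t)$ has posterior mass at least $c_0$ with probability at least $c_0/2$. This set is contained in $\mathcal S=\mathcal S(b^B,t+2\delta)$.

Now change the response to $d^{-1/2}Wb^B+\sigma\varepsilon$, keeping the working posterior. On \eqref{eq:norm}, the logarithm of any posterior mass changes by at most $C_1\delta n$, where $C_1$ does not depend on $\delta$. So $n^{-1}$ times the log posterior mass of $\mathcal S$ is at least $-C_1\delta-o(1)$, with probability bounded away from zero.

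Then, we return to the experiment. This normalized log mass is the difference of two quantities of the form $F$, in which $T$ has columns $d^{-1/2}(x^j-b^B)\in\Theta_{2B}$ and $q(w,r)=\sum_j(r-w_j)^2/(2\sigma_0^2)$. By Theorem \ref{thm:univ}, it is at least $-2C_1\delta$ with probability tending to one for the training array, with response $d^{-1/2}Wb^B+r$. By \eqref{eq:decomp}, this response differs from $y-d^{-1/2}Wa^B$ by $o_P(n^{1/2})$, which changes the normalized log mass by $o_P(1)$. Take $\delta$ with $3C_1\delta\le1/(4V^5)$.

Thus, for training data in an event of probability tending to one, each run has error at most $t+2\delta$ with probability at least a constant times $\exp\{-N/(2V^5)\}$. Among $\lfloor\exp(N/V^5)\rfloor$ runs, one succeeds with probability tending to one. Since $\epsilon$ and $\delta$ are arbitrarily small, (a) follows.

\emph{Part (b).} Take the iteration of Lemma \ref{lem:known}(c), at the ratio $\gamma_V$. It belongs to the list for large $N$. On \eqref{eq:norm} each step is uniformly Lipschitz, so we may drop $\nu$ from \eqref{eq:decomp}. We express the iteration as a penalized least squares problem.

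Treat $u=(u^0,\ldots,u^{t_0-1})\in[-D,D]^{dt_0}$ as free, and define $x^t$ and $v^t$ by the last two equations of \eqref{eq:amp}. They depend only on $u^0,\ldots,u^{t-1}$. Moreover $v^t=\alpha_tr+W\theta^t(u)$, where $\alpha_t$ is a constant and $\theta^t$ is a deterministic map into some fixed $\Theta_B$. For $0<\lambda<1$, let
\[
\phi_t(u)=\frac{\|u^t-x^t\|^2}{2d}+\frac{\|v^t-\lambda d^{-1/2}Wu^t\|^2}{2\lambda n},\qquad\phi=\sum_{t<t_0}\lambda^{2t}\phi_t.
\]
The infimum of $\phi$ over any non-empty deterministic set has the form $M$. The columns of $T$ are $\theta^t(u)-\lambda d^{-1/2}u^t$, and $\mathrm{pen}(T)$ is the infimum of the deterministic terms over the points of the set that give $T$.

On \eqref{eq:norm}, with constants free of $\lambda$, we have $0\le\phi_t\le C/\lambda$ and
\[
\phi_t=\|u^t-p^t\|^2/(2d)+h_t+O(\lambda),\qquad p^t=x^t+d^{1/2}n^{-1}W'v^t,
\]
where $h_t$ does not depend on $u^t$. Replacing $u^t$ alone by $\clip_D(p^t)$ leaves the earlier terms of $\phi$ unchanged. It lowers $\phi_t$ by at least $\|u^t-\clip_D(p^t)\|^2/(2d)-C\lambda$, and it raises the later weighted terms by at most $C\lambda^{2t+1}$. Therefore every $u$ with $\phi(u)\le\min\phi+\lambda^{2t_0}$ satisfies $\|u^t-\clip_D(p^t)\|^2\le C\lambda d$ for all $t$. By induction, its $x^{t_0}$ is within $C(\lambda d)^{1/2}$ of the one computed by \eqref{eq:amp}. This holds for both arrays.

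In the normal counterpart, with probability tending to one, the minimizers of $\phi$ thus lie in the deterministic set
\[
\{u:d^{-1/2}\|x^{t_0}(u)-b\|\le(\mathcal E+\epsilon)^{1/2}+C\lambda^{1/2}\}.
\]
By Theorem \ref{thm:univ}, for the training array the infimum of $\phi$ over this set is $\min\phi+o_P(1)$. The output of the iteration therefore has error at most $(\mathcal E+\epsilon)^{1/2}+2C\lambda^{1/2}$ with probability tending to one. Let $\lambda\to0$ and then $\epsilon\to0$.

The bounds on the averages follow because $N\Var\{\tca(k)\}$ is also bounded outside $\mathcal K$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K/N\to\gamma\in(0,\infty)$ and $\sigma>0$, let $\Pi$ have a third moment, and let $L>3(\sigma^2+\int b^2d\Pi)^2$. Fix covariates satisfying Assumption \ref{as:mom}. For any unbiased estimators $\hat\tau(k)$, which may depend on $\Pi$ and $\sigma$, there are populations satisfying Assumptions \ref{as:dim}--\ref{as:lim} for which
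\[
\liminf_{N\to\infty}\frac NK\sum_{k=1}^K\Var\{\hat\tau(k)\}\ge4\kappa^-(\gamma).
\]
\end{theorem}

\begin{proof}
Draw $b\sim\Pi^{\otimes K}$ and $\varepsilon\sim N(0,\sigma^2I_N)$, and let $Y_i(z)=\varepsilon_i+z'\beta$ with $\beta=K^{-1/2}b$. Given the population, $E\{(Y_i^{\rm obs})^4\}\le\varepsilon_i^4+6\varepsilon_i^2\|\beta\|^2+3\|\beta\|^4$. By the law of large numbers, there are closed sets $\mathcal G$ of pairs $(b,\varepsilon)$, with probability tending to one, along which the assumptions hold. They also hold along the sets $\mathcal G^+$ obtained by allowing each $\varepsilon_i$ to move by at most $N^{-1/2}$.

Fix any sequence of factors $k$, and let $U=N^{1/2}\{\hat\tau(k)/2-\beta_k\}$ and $U^+=U1\{(b,\varepsilon)\in\mathcal G^+\}$. Expectations below include the draw of the population. It suffices to prove that any finite subsequential limit $v$ of $E\{(U^+)^2\}$ is at least $\kappa^-$. We may then average over $k$ and select a population in $\mathcal G^+$.

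Unbiasedness gives $E(U^+)=0$. Let $c\in\{-1,1\}^N$ be the column of assignments of factor $k$. For $0<h\le1$, put
\[
S=\frac{c'\varepsilon}{\sigma^2N^{1/2}}\sim N(0,\sigma^{-2}),\qquad\Lambda=e^{hS-h^2/(2\sigma^2)},\qquad J=1\{(b,\varepsilon-hN^{-1/2}c)\in\mathcal G\}.
\]
Apply unbiasedness to the populations in $\mathcal G$ with $\beta_k$ increased by $hN^{-1/2}$, and absorb the increase into $\varepsilon$. This change of variables gives $E(J\Lambda U)=h\,\mathrm{pr}(\mathcal G)$ and $E(J\Lambda)=\mathrm{pr}(\mathcal G)$. Here $JU=JU^+$. Since $E\{(1-J)\Lambda\}\to0$ and $\Lambda$ has bounded moments, $E\{(1-J)\Lambda^2\}\to0$. Consequently $E(\Lambda U^+)\to h$.

Let $\mathcal H$ be generated by the data, the auxiliary randomness and $b_k$, and let $\bar\Lambda=E(\Lambda\mid\mathcal H)$. The variable $U_A=\clip_A(U)$ is $\mathcal H$-measurable, so it is orthogonal to $\Lambda-\bar\Lambda$. Also $E|U^+-U_A|^{3/2}\le vA^{-1/2}+o(1)$. H\"older's inequality and $A\to\infty$ give $E\{(\bar\Lambda-1)U^+\}\to h$. Since $\Lambda-1-hS$ is $O(h^2)$ in $L^2$, the Cauchy--Schwarz inequality and $h\to0$ yield
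\begin{equation}\label{eq:cr}
1\le v\limsup E\{E(S\mid\mathcal H)^2\}.
\end{equation}

The vector $\hat\varepsilon=E(\varepsilon\mid\mathcal H)$ is the posterior mean of the errors in the linear model with factor $k$ removed, so it is independent of $c$. Hence
\[
E\{E(S\mid\mathcal H)^2\}=\frac{E\|\hat\varepsilon\|^2}{N\sigma^4}=\frac{\sigma^2-N^{-1}E\|\varepsilon-\hat\varepsilon\|^2}{\sigma^4}.
\]
If $\Pi$ is a point mass, this is at most $\sigma^{-2}=1/\kappa^-$. Otherwise, regard $N^{-1}$ times the mutual information of that linear model as a function of $\sigma^{-2}$. It is concave, with derivative $E\|\varepsilon-\hat\varepsilon\|^2/(2N)$ (Guo et al., 2005), and it converges to $\min\Phi$ by Lemma \ref{lem:known}(a). The derivative of $\Phi(\kappa)$ in $\sigma^{-2}$ is $(\sigma^2-\sigma^4/\kappa)/2$, so the right derivative of $\min\Phi$ is $(\sigma^2-\sigma^4/\kappa^-)/2$. By concavity,
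\[
\liminf N^{-1}E\|\varepsilon-\hat\varepsilon\|^2\ge\sigma^2-\sigma^4/\kappa^-.
\]
The upper limit in \eqref{eq:cr} is therefore at most $1/\kappa^-$, and $v\ge\kappa^-$.
\end{proof}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:lower}, suppose that $\Phi$ has a unique minimizer $\kappa$, as it does for all but countably many $\gamma$. Then
\[
\inf\;\sup\;\limsup_{N\to\infty}\frac NK\sum_{k=1}^K\Var\{\hat\tau(k)\}=4\kappa,
\]
where the infimum is over unbiased estimators and the supremum is over sequences of populations satisfying Assumptions \ref{as:dim}--\ref{as:lim}. For each such sequence, as $N\to\infty$ and then $V\to\infty$, the sampling list lowers this scaled average variance, relative to the list $\{0\}$, by at least
\begin{equation}\label{eq:gain}
4E\big[E\{b\mid b+(\gamma\kappa)^{1/2}G\}^2\big].
\end{equation}
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:upper} and \ref{thm:lower}, letting $V\to\infty$ and using the upper semicontinuity of $\kappa^+$. By \eqref{eq:var}, the list $\{0\}$ has scaled average variance $4(\sigma^2+\|\beta\|^2)+o(1)$, and $\liminf\|\beta\|^2\ge\int b^2d\Pi$. Subtracting $4\kappa$ and using \eqref{eq:fix} gives \eqref{eq:gain}.
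\end{proof}

The gain \eqref{eq:gain} is positive unless $\Pi$ is the point mass at zero, even when there are more factors than units. The estimator does not need to know $\Pi$ or $\sigma$. If \eqref{eq:fix} has one root and all effects are $O(K^{-1/2})$, the message passing list approaches the same bound.

When $\gamma<1$, the inequality $\mmse(s)\le s$ shows that $\kappa$ is at most $\sigma^2/(1-\gamma)$, the normal-theory value for least squares. Under effect sparsity, where $\Pi$ is the point mass at zero, $\kappa=\sigma^2$ for every $\gamma$, as if the other main effects were known. Finally, let $\Pi$ be uniform on $\{-1,1\}$ and let $\sigma$ be small. If the minimizer were unique for all $\gamma$, then $\gamma\mapsto\gamma\kappa$ would be a continuous increasing bijection of $(0,\infty)$, with inverse $s/\{\sigma^2+\mmse(s)\}$. That function is not monotone for small $\sigma$, because $s/\mmse(s)\to\infty$ as $s\to0$. So the efficiency bound jumps at some ratio of factors to units. This is the transition that Tanaka (2002) found in multiuser detection.

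\section{Concluding Remarks}\label{sec:end}

With independent fair-coin assignment and proportionally many factors, the optimal worst-case precision of unbiased estimation is that of a Bayesian normal linear model, under the conditions of Corollary \ref{cor}. Interactions and heterogeneity enter the bound only through their total variance.

Several questions remain. First, the bound is a worst case, and particular populations, such as those with a few large interactions, allow further gains. Second, our normal approximation and variance bound omit $o(K)$ unspecified factors, which include those with the largest effects; for them we prove only unbiasedness and variance $O(N^{-1})$. Third, we do not know whether polynomial time suffices when $\kmp>\kappa^+$. Fourth, other designs, such as orthogonal arrays, and slopes that vary with the pre-treatment covariates need a separate analysis.

\section*{References}
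\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Aronow, P. M. and Middleton, J. A. (2013). A class of unbiased estimators of the average treatment effect in randomized experiments. \emph{Journal of Causal Inference}, 1:135--154.
\item Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 116:5451--5460.
\item Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57:764--785.
\item Bloniarz, A., Liu, H., Zhang, C.-H., Sekhon, J. S., and Yu, B. (2016). Lasso adjustments of treatment effect estimates in randomized experiments. \emph{PNAS}, 113:7383--7390.
\item Chen, X. (2026). The precision of fractional factorial designs under randomization. arXiv:2611.01949.
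\item Dasgupta, T., Pillai, N. S., and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. \emph{J. R. Stat. Soc. B}, 77:727--753.
\item Donoho, D. L., Maleki, A., and Montanari, A. (2009). Message-passing algorithms for compressed sensing. \emph{PNAS}, 106:18914--18919.
\item Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica}, 19:175--220.
\item Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51:1261--1282.
\item Guo, D. and Verd\'u, S. (2005). Randomly spread CDMA: Asymptotics via statistical physics. \emph{IEEE Trans. Inform. Theory}, 51:1983--2010.
\item Hainmueller, J., Hopkins, D. J., and Yamamoto, T. (2014). Causal inference in conjoint analysis. \emph{Political Analysis}, 22:1--30.
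\item Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. \emph{Annals of Statistics}, 51:1799--1823.
\item Korada, S. B. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. \emph{IEEE Trans. Inform. Theory}, 57:2440--2450.
\item Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika}, 108:815--828.
\item Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. \emph{Annals of Applied Statistics}, 7:295--318.
\item Lu, J. (2016). Covariate adjustment in randomization-based causal inference for $2^K$ factorial designs. \emph{Statistics and Probability Letters}, 119:11--20.
\item Lu, X., Yang, F., and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. \emph{Annals of Statistics}, 53.
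\item Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. In \emph{Conference on Learning Theory}.
\item Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory}, 62:3992--4002.
\item Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inform. Theory}, 65:2252--2283.
\item Satterthwaite, F. E. (1959). Random balance experimentation. \emph{Technometrics}, 1:111--137.
\item Shi, L. and Ding, P. (2026). Berry--Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. \emph{Annals of Statistics}, 54:324--349.
\item Tanaka, T. (2002). A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. \emph{IEEE Trans. Inform. Theory}, 48:2888--2910.
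\item Tang, D., Agarwal, A., O'Brien, D., and Meyer, M. (2010). Overlapping experiment infrastructure: More, better, faster experimentation. In \emph{Proceedings of KDD}, pages 17--26.
\item Thrampoulidis, C., Abbasi, E., and Hassibi, B. (2015). LASSO with non-linear measurements is equivalent to one with linear measurements. In \emph{Advances in Neural Information Processing Systems 28}.
\item Wager, S., Du, W., Taylor, J., and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. \emph{PNAS}, 113:12673--12678.
\item Zhao, A. and Ding, P. (2023). Covariate adjustment in multiarmed, possibly factorial experiments. \emph{J. R. Stat. Soc. B}, 85:1--23.
\end{list}

\end{document}
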